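# Off-Policy Estimation of Long-Term Average Outcomes with Summaries of Past Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile health policies often depend on a summary of recent treatments, such as the number of messages sent in the past week. Estimators of a policy's long-term average outcome assume that the state is Markovian, and a moving count is not. We ask which summaries of the last $w$ treatments can nevertheless serve as the state when those treatments have arbitrary delayed effects, and we give a complete answer for trials with fixed randomization probabilities. For a binary treatment there are two possibilities. One is the count, possibly supplemented by the oldest treatment. The other is essentially the whole window. A valid summary therefore takes either at most $2w$ or at least $2^w-2$ values. With three or more treatments, or with discounted outcomes, no compression is valid. With the count, the estimator and confidence interval of Liao, Klasnja and Murphy remain correct without modification. Under other designs the count can cause a bias of constant order. We give a modified estimator whose bias, in a smooth Markov model for the context, is $O(1/w)$ under any behavior policy.

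## 1 Introduction

A mobile health (mHealth) intervention decides, several times a day, whether to send a person a message. Messages can have delayed effects: one may prompt a walk now and make the next few less welcome. Investigators therefore record a summary of recent treatments in the state, and consider policies that respond to it.

Liao, Klasnja and Murphy (2021), henceforth LKM, developed an estimator and confidence intervals for the long-term average outcome of such a policy, using data from a micro-randomized trial (MRT). Their theory assumes a Markov Decision Process (MDP). In their analysis of the HeartSteps trial, the state includes the number of notifications over the previous seven days. This variable violates the Markov assumption by construction. Its next value depends on the treatment that is about to leave the window, which the history records and the state does not. Storing the whole window would restore the assumption, but at five decisions a day it would replace 36 values by $2^{35}$.

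This raises the question studied here: *which summaries of past treatments can be put in the state without making the estimator inconsistent?* We show that the count can, and that it is essentially the only compression that can. The result is specific to the average reward, so it gives a statistical reason for preferring that criterion to discounting.

Section 2 sets up the problem and Section 3 discusses earlier work. The estimators are in Section 4 and the main results in Section 5. Section 6 examines the HeartSteps design, and Section 7 lists open questions. All proofs are in the supplements.

## 2 Distributional Assumptions and Goal

We observe $n$ independent, identically distributed trajectories over time points $t=1,\dots,T$. At time $t$ an individual has a context $X_t$, receives a treatment $A_t\in\mathcal A$, and yields a bounded reward $R_{t+1}$. Contexts and treatments take finitely many values. Fix $w\ge2$ and define the window
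$$W_t=(A_{t-w},\dots,A_{t-1}).$$
We write windows as words, with the oldest treatment on the left. A *summary* is any function $\phi$ on $\mathcal A^w$, and the analyst's state is $S_t=(X_t,\phi(W_t))$. For a target policy $\pi(a\mid s)$, the estimand is
$$\eta^\pi=\lim_{t^*\to\infty}\frac1{t^*}\sum_{t=1}^{t^*}\mathbb E_\pi R_{t+1}.$$

When $\mathcal A=\{0,1\}$, let $N(z)$ be the number of ones in a word $z$. The count $N_t=N(W_t)$ satisfies
$$N_{t+1}=N_t+A_t-A_{t-w}.\tag{1}$$
Besides not being Markovian, the count need not determine the relative value function. For example, if $R_{t+1}=N_t$ and the policy never treats, the relative value of the window $z$ is $\sum_j jz_j$.

Our first results use two assumptions.

**Assumption 1.** The treatments $A_{1-w},\dots,A_T$ are randomized independently of the past, with fixed probabilities $p(a)>0$.

Thus the analysis starts once the first window has filled.

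**Assumption 2.** (i) $R_{t+1}=r(W_t,X_t,A_t,U_t)$, where $r$ is bounded and $(U_t)$ is an unobserved stationary process, independent of the contexts and treatments. (ii) Either there is no context, or the treatment is binary and $X_t$, given the past, has a strictly positive distribution $\nu(\cdot\mid N_t)$.

Part (i) allows arbitrary delayed effects and interactions within the window. The process $U_t$ need not be Markovian or ergodic, so it can contain permanent individual effects. Part (ii) is restrictive, and Theorem 4 treats serially dependent contexts.

## 3 Related Work

The closest statistical work concerns state abstraction (Li, Walsh and Littman, 2006; Allen et al., 2021). Pavse and Hanna (2023) apply abstraction to density-ratio estimators. Hao et al. (2024) analyze several discounted off-policy estimators under abstractions that preserve the Markov property. Chaudhari et al. (2024) allow any abstraction but use products of importance weights. They show that these products can be truncated without bias under a higher-order Markov condition. Hu and Wager (2023) drop the Markov assumption on the observed state and obtain rates slower than the parametric rate. These works do not classify the abstractions for which an unweighted Bellman estimator is consistent. We give such a classification for treatment histories, and the count, which it singles out, is not a Markov abstraction.

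Several ingredients are known. Singh, Jaakkola and Jordan (1994) observed that Bellman methods applied to a non-Markovian state solve an averaged MDP. A correct density ratio is known to compensate for an incorrect value function (Kallus and Uehara, 2022). The stationary distribution of a binary process driven by its own moving count is exchangeable; see Usatenko and Yampol'skii (2002), Pinsky (2013) and Ben-Ari et al. (2019). This is a discrete relative of the insensitivity of Erlang's loss formula (Kelly, 1979). We use that calculation to prove that the count is valid. Our main contribution is the converse, that essentially nothing else is, together with the consequences for inference.

## 4 Estimators for Off-Policy Evaluation

Let $V_Q(s)=\sum_a\pi(a\mid s)Q(s,a)$ and
$$\delta_t(\eta,Q)=R_{t+1}+V_Q(S_{t+1})-\eta-Q(S_t,A_t).\tag{2}$$
Write $\mathbb P_n$ for the average over individuals. The coupled estimator of LKM is
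$$\hat g_{\eta,Q}=\arg\min_{g\in\mathcal G}\ \mathbb P_n\frac1T\sum_{t=1}^T\{\delta_t(\eta,Q)-g(S_t,A_t)\}^2+\mu_nJ_2^2(g),$$
$$(\hat\eta_n^\pi,\hat Q_n^\pi)=\arg\min_{(\eta,Q)\in\mathbb R\times\mathcal Q}\ \mathbb P_n\frac1T\sum_{t=1}^T\hat g_{\eta,Q}^2(S_t,A_t)+\lambda_nJ_1^2(Q).$$
The penalties $J_1^2,J_2^2$ are nonnegative quadratic forms, $\lambda_n=o(n^{-1/2})$ and $\mu_n\to0$. Unless stated otherwise, the classes are saturated: $\mathcal G$ contains all state-action functions, and $\mathcal Q$ contains all those vanishing at a fixed pair. On a finite state space, any strictly positive definite kernel gives these classes.

Let $\bar d_T(s,a)=T^{-1}\sum_t\Pr(S_t=s,A_t=a)$. Whether or not $S_t$ is Markovian, the data define a *working MDP* with kernel
$$P^\circ(s'\mid s,a)=\frac{\sum_t\Pr(S_t=s,A_t=a,S_{t+1}=s')}{T\,\bar d_T(s,a)},$$
and mean reward $r^\circ(s,a)$ pooled over time in the same way. When $\pi$ has a unique stationary state-action distribution $d^\circ$ in this MDP, let $\eta^\circ$ and $Q^\circ\in\mathcal Q$ be its average reward and relative value function. Put $\omega=d^\circ/\bar d_T$.

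For the state $S_t=(X_t,N_t)$ we also introduce the *random-expiry estimator*. It replaces $V_Q(S_{t+1})$ in (2) by
$$\Big(1-\frac{N_t}w\Big)V_Q(X_{t+1},N_t+A_t)+\frac{N_t}w\,V_Q(X_{t+1},N_t+A_t-1).\tag{3}$$
This ignores the treatment that actually left the window and removes a uniformly chosen one instead. Its working MDP is defined with the same replacement of the next state.

## 5 Theoretical Results

We first identify what these estimators estimate.

**Lemma 1.** Consider either estimator. Suppose $\bar d_T>0$ and $d^\circ$ is unique. Then
$$\hat\eta_n^\pi-\eta^\circ=\mathbb P_n\frac1T\sum_{t=1}^T\omega(S_t,A_t)\,\delta_t(\eta^\circ,Q^\circ)+o_P(n^{-1/2}),$$
and the leading term has mean zero. LKM's plug-in variance estimator, with tuning parameters tending to zero, is consistent for
$$\sigma^2=\operatorname{Var}\Big\{\frac1T\sum_{t=1}^T\omega(S_t,A_t)\,\delta_t(\eta^\circ,Q^\circ)\Big\}.$$

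It remains to decide when $\eta^\circ=\eta^\pi$. For the classification we omit the context, so that $S_t=\phi(W_t)$.

**Definition.** A summary $\phi$ is *valid* if, under Assumptions 1 and 2, the LKM estimator is consistent for $\eta^\pi$ for every reward function and every strictly positive policy $\pi(a\mid\phi(z))$.

**Theorem 1 (Valid Summaries).** Let $\mathcal A=\{0,1\}$. Whatever the randomization probability, $\phi$ is valid if and only if at least one of the following holds.

**(a)** $\phi(z)$ determines $N(z)$ and is determined by $(N(z),z_1)$, where $z_1$ is the oldest treatment.

**(b)** $\phi$ is one-to-one, except that it may identify $0^{w-1}1$ with $10^{w-1}$, and may identify $1^{w-1}0$ with $01^{w-1}$.

In particular, a valid summary takes at most $2w$ or at least $2^w-2$ values.

Validity is not monotone in the information retained. The count is valid. For $w\ge3$, the count together with the most recent treatment is not, because some policies that use the added information are evaluated incorrectly. Grouping the count into fewer categories also destroys validity.

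The next result shows that both the binary treatment and the average-reward criterion are needed. For $\gamma\in(0,1)$, consider the value $(1-\gamma)\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}R_{t+1}$, with $W_1$ distributed as in the trial. Call $\phi$ *$\gamma$-valid* if this always equals the corresponding value in the working MDP, over the same rewards and policies as above.

**Theorem 2 (No Other Compression).** (i) If $|\mathcal A|\ge3$, then $\phi$ is valid if and only if it is one-to-one. (ii) If $|\mathcal A|\ge2$ and $\gamma\in(0,1)$, then $\phi$ is $\gamma$-valid if and only if it is one-to-one.

We now restore the context and take $S_t=(X_t,N_t)$. Write $p=p(1)$ and $\bar\pi(m)=\sum_x\nu(x\mid m)\pi(1\mid x,m)$.

**Theorem 3 (Asymptotic Distribution).** Suppose Assumptions 1 and 2 hold, and either $\bar\pi(m)<1$ for all $m$ or $\bar\pi(m)>0$ for all $m$. Then the LKM estimator satisfies
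$$\sqrt n(\hat\eta_n^\pi-\eta^\pi)\Rightarrow\mathbf N(0,\sigma^2),$$
with $\sigma^2$ as in Lemma 1 and
$$\omega(x,m,a)=\frac{f(m)\,\pi(a\mid x,m)}{p^{m+a}(1-p)^{w+1-m-a}},\qquad f(m)\propto\prod_{j=0}^{m-1}\bar\pi(j)\prod_{j=m+1}^{w}\{1-\bar\pi(j)\}.\tag{4}$$
Here $f$ is normalized so that $\sum_m\binom wmf(m)=1$. If $\sigma^2>0$, LKM's confidence interval has its nominal asymptotic coverage.

The theorem covers "always treat" and "never treat", and the expansion in Lemma 1 also gives joint normality for several policies. The terms $\omega\delta_t$ need not be martingale differences here. It therefore matters that LKM estimate the variance from whole trajectories.

Our last result allows any behavior policy and serially dependent contexts that respond to treatment. In exchange, the window may act only through its count. Put $u_t=N_t/w$.

**Assumption 3.** (i) Given the past and $A_t$, the context $X_{t+1}$ has distribution $P(\cdot\mid X_t,u_t,A_t)$, and $R_{t+1}$ has mean $r(X_t,u_t,A_t)$. The functions $P$, $r$ and $\pi(a\mid x,u)$ do not depend on $w$ and are twice continuously differentiable in $u\in[0,1]$.

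(ii) For each $u$, the kernel $K_u(x,x')=\sum_a\pi(a\mid x,u)P(x'\mid x,u,a)$ has a unique stationary distribution $\nu_u$.

(iii) The function $F(u)=\sum_x\nu_u(x)\pi(1\mid x,u)$ has a unique fixed point $u^*$, and $F'(u^*)\ne1$.

The value $F(u)$ is the treatment rate when the count is held fixed. Part (iii) holds whenever this rate is nonincreasing in $u$. Periodic contexts, such as the time of day, are allowed.

**Theorem 4 (Random Expiry).** Suppose Assumption 3 and the conditions of Lemma 1 hold. For any history-dependent behavior policy and any initial window, the random-expiry estimator satisfies $\sqrt n(\hat\eta_n^\pi-\eta^\circ)\Rightarrow\mathbf N(0,\sigma^2)$, and
$$|\eta^\circ-\eta^\pi|\le C/w,$$
where $C$ depends only on $(P,r,\pi)$. The order $1/w$ cannot be improved for this estimator. If $P(\cdot\mid x,u,a)$ does not depend on $(x,u,a)$ and $\pi$ is strictly positive, then $\eta^\circ=\eta^\pi$.

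## 6 Case Study: The HeartSteps Design

HeartSteps had 210 decision times, and a seven-day window corresponds to $w=35$. Two features of such a trial fall outside Assumption 1. The window is incomplete during the first week. Also, treatments can be serially correlated, for instance through availability or adaptive randomization. We study simple versions of both analytically, without using the trial data.

**Proposition 1.** Let $S_t=N_t$ and $R_{t+1}=N_t/w$. Let the target policy treat with constant probability $q\in(0,1)$, so that $\eta^\pi=q$. Let $\eta_w$ be the probability limit of the LKM estimator as $n\to\infty$.

(i) Suppose $A_t=0$ for $t\le0$, later treatments are independent Bernoulli$(p)$ with $q<p<1$, and $T=cw$ for a fixed integer $c\ge2$. Then $\eta_w\to p$ as $w\to\infty$.

(ii) Suppose $A_{1-w},\dots,A_T$ is a stationary Markov chain with positive transition probabilities, mean $p$ and lag-one correlation $\theta$. Let $\mathcal Q$ and $\mathcal G$ be the linear and the affine functions of $(N_t,A_t)$, respectively. Then $\eta_w\to p+(1+\theta)(q-p)$ as $w\to\infty$.

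In both cases the random-expiry estimator converges to $q$ for every $w$.

In (i), low counts occur almost only in the first window, when nothing expires. The working MDP concludes that low counts cannot fall, and in the limit the estimator misses the entire effect of treating less often. In (ii), the estimated effect is multiplied by $1+\theta$. Both biases arise from (1) alone, since the reward is a function of the state.

## 7 Discussion

A moving count is a legitimate state for long-term average outcomes, although it is not a Markov state. Under fixed randomization and memoryless contexts, it suffices to start the analysis after the first window. Under Assumption 3, the replacement (3) removes the dependence of the limit on the design.

Our results concern finite state spaces, with $n\to\infty$ for fixed $w$. They do not remove the need for overlap: the ratio in (4) can be exponentially large in $w$ when the target treats at a rate far from $p$. They also neither confirm nor refute the published HeartSteps estimates, which use continuous, serially dependent contexts.

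Theorem 1 requires consistency under all delayed effects within the window. Restricting those effects, for example to additive ones, may admit further summaries. That classification remains open.

## Supplement A: Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** Write $\vartheta=(\eta,Q)$, and let $m_n(\vartheta)=b_n-M_n\vartheta$ be the vector with entries
$$\mathbb P_n\frac1T\sum_t\mathbf 1\{S_t=s,A_t=a\}\,\delta_t(\vartheta).$$
Let $D=\operatorname{diag}(\bar d_T)$, with empirical version $D_n$. Let $\mathcal P$ be the state-action transition matrix of $\pi$ in the working MDP. The square matrix $M=\mathbb EM_n$ satisfies $M\vartheta=D(\eta+Q-\mathcal PQ)$, and hence
$$\omega^\top M\vartheta=\eta.\tag{5}$$
If $M\vartheta=0$, then $\eta=0$ and $Q=\mathcal PQ$. Uniqueness of $d^\circ$ makes $Q$ constant, hence zero. So $M$ is invertible. The working Bellman equation says that $\mathbb Em_n(\vartheta^\circ)=0$.

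Let $L_1,L_2$ be the matrices of the two penalties, with $L_1$ acting on $\vartheta$. With probability tending to one, the inner solution is $(D_n+\mu_nL_2)^{-1}m_n(\vartheta)$. The outer objective is then $m_n^\top\Omega_nm_n+\lambda_n\vartheta^\top L_1\vartheta$, where $\Omega_n\to D^{-1}$ in probability. Therefore
$$\begin{aligned}\hat\vartheta-\vartheta^\circ&=(M_n^\top\Omega_nM_n+\lambda_nL_1)^{-1}\{M_n^\top\Omega_nm_n(\vartheta^\circ)-\lambda_nL_1\vartheta^\circ\}\\&=M^{-1}m_n(\vartheta^\circ)+o_P(n^{-1/2}).\end{aligned}$$
The expansion follows from (5).

LKM estimate $\omega$ by applying the same coupled procedure with $R_{t+1}-\eta$ replaced by $1$, and normalizing the fitted residual to have mean one. The map $I-\mathcal P$ is one-to-one on $\mathcal Q$. By a dimension count, its range is the orthogonal complement of $\omega$ in $L_2(\bar d_T)$. The fitted residual thus converges to the projection of $1$ on $\omega$, and its normalization converges to $\omega$. Consistency of the plug-in variance follows from the law of large numbers. ∎

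**Proof of Theorem 3.** Under $\pi$, the window is a Markov chain that appends a one with probability $\bar\pi(N_t)$. Its stationary distribution is unique, since $0^w$ or $1^w$ is accessible from every word. Try the distribution $f(N(z))$. For a word $y$ of length $w-1$ with $N(y)=m$, the balance equations at $y1$ and at $y0$ both reduce to
$$f(m)\bar\pi(m)=f(m+1)\{1-\bar\pi(m+1)\}.\tag{6}$$
The function in (4) solves (6).

Consequently, both in the trial and in the target's stationary regime, $W_t$ given $(X_t,N_t,A_t)$ is uniform over the words with $N_t$ ones. So $r^\circ$ is also the conditional mean reward under the target.

In the working MDP, the expiring treatment is Bernoulli$(m/w)$ at count $m$, and the new context is drawn from $\nu$ at the new count. Under $\pi$, the count rises with probability $\bar\pi(m)(1-m/w)$ and falls with probability $\{1-\bar\pi(m)\}m/w$. By (6), $\binom wmf(m)$ satisfies detailed balance. It is the unique stationary distribution, since $0$ or $w$ is accessible from every count. Thus $d^\circ$ is the true stationary distribution of $(X_t,N_t,A_t)$. This gives $\eta^\circ=\eta^\pi$ and (4), and Lemma 1 completes the proof. ∎

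## Supplement B: Proofs of Theorems 1 and 2

Write $z\sim z'$ if $\phi(z)=\phi(z')$, and call the equivalence classes *cells*. Let $\mathcal F$ be the space of functions that are constant on cells. In this supplement, policies are strictly positive functions of the summary, so the window chain and the working chain are irreducible. Let $d^\pi(z)$ be the stationary distribution of the window, let $p(z)=\prod_jp(z_j)$, and let $|x|$ be the length of a word $x$.

### B.1 A linear condition

**Lemma 2.** The summary $\phi$ is valid if and only if $d^\pi\in\mathcal F$ for every policy. In that case, equivalent words contain each letter equally often.

*Proof.* Average $U_t$ out of $r$, and let $\Lambda(z)=p(z)/\sum_{z'\sim z}p(z')$. Then
$$\eta^\circ=\sum_{z,a}d^\circ(\phi(z),a)\Lambda(z)r(z,a),\qquad\eta^\pi=\sum_{z,a}d^\pi(z)\pi(a\mid\phi(z))r(z,a).$$
If these agree for all $r$, then $d^\pi/p\in\mathcal F$. Fix a letter $c$ and take the constant policy proportional to $p(a)2^{\mathbf 1\{a=c\}}$. Then $d^\pi(z)/p(z)$ is proportional to $2$ raised to the number of $c$'s in $z$. So letter counts are constant on cells. Hence $p\in\mathcal F$, and $d^\pi\in\mathcal F$ for every policy.

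Conversely, suppose every $d^\pi$ is in $\mathcal F$. This includes $p$, so $\Lambda$ is the conditional distribution within cells under every $d^\pi$. Summing the balance equations over cells shows that the image of $d^\pi$ under $\phi$ is stationary for the working chain. The two sums above therefore agree. ∎

In particular, validity does not depend on $p$ and is preserved by relabeling treatments.

**Sufficiency in Theorem 1.** In case (a), the probability of treating at the window $by$ has the form $\pi_b(N(y))$. For the distribution $f(N(z))$, the balance equations at $y0$ and $y1$ both reduce to
$$f(m)\pi_0(m)=f(m+1)\{1-\pi_1(m)\},\qquad m=N(y).$$
This recursion has a positive solution, so $d^\pi$ depends only on the count.

In case (b), stationarity shows that $d^\pi(0^{w-1}1)$ and $d^\pi(10^{w-1})$ both equal the probability of $w-1$ consecutive zeros minus $d^\pi(0^w)$. The other pair is symmetric. Lemma 2 applies in both cases. ∎

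Until Section B.4, assume that $\phi$ is valid.

**Lemma 3.** Fix a letter $o$ and any functions $g_a\in\mathcal F$, $a\ne o$. There exists $g_o\in\mathcal F$ such that $f=\sum_ag_a$ satisfies
$$f(ya)=\sum_bg_a(by)\qquad\text{for all }y\in\mathcal A^{w-1},\ a\in\mathcal A.\tag{7}$$

*Proof.* Let $\mathcal L$ be the vector space of families $(g_a)_{a\in\mathcal A}$ in $\mathcal F$ that satisfy (7). Put $K=(|\mathcal A|-1)\dim\mathcal F$, the dimension of the set of policies. For $c>0$, the family $g_a(z)=c\,d^\pi(z)\pi(a\mid\phi(z))$ lies in $\mathcal L$. It depends continuously and injectively on $(c,\pi)$, so $\dim\mathcal L\ge K+1$ by invariance of domain.

Now consider the linear map on $\mathcal L$ that discards $g_o$. An element of its kernel is a signed measure invariant under $by\mapsto yo$. It is thus a multiple of the point mass at $o^w$. The image has dimension at least $K$, so the map is onto. ∎

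Lemma 3 gives our first rule.

**(S)** If $vs\sim v's$, then $xv\sim xv'$ for every word $x$ with $|x|=|s|$.

By induction, it suffices to treat a single letter $s=a$. Fix a letter $b$, choose $o\ne a$, and let $g_a$ indicate the cell of $bv$. Since $f(va)=f(v'a)$, equation (7) gives $bv\sim b'v'$ for some $b'$. The words $v$ and $v'$ have the same letter counts, so $b'=b$.

**Proof of Theorem 2(i).** One-to-one summaries are valid by Lemma 2. Suppose a valid summary identifies two distinct words. Removing their longest common suffix by (S) gives $ya\sim y'c$ with $a\ne c$. Choose $o\notin\{a,c\}$, $g_a=1$ and $g_c=0$. Then $f(ya)=|\mathcal A|$ and $f(y'c)=0$, contradicting $f\in\mathcal F$. ∎

### B.2 Two more rules for binary words

Call $N(z)$ the *level* of $z$. On words containing a one, and on words containing a zero, respectively, define
$$\rho(v10^k)=0^{k+1}v,\qquad\bar\rho(v01^k)=1^{k+1}v\qquad(k\ge0).$$

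**(E)** If $z\sim z'$, then $\rho z\sim\rho z'$ and $\bar\rho z\sim\bar\rho z'$, whenever these are defined.

**(M)** If $v10^k\sim0^kv1$ with $k\ge1$, then the two lists
$$(0^i10^{k-i}v)_{i=1}^{k}\qquad\text{and}\qquad(0^{k-j}v10^j)_{j=0}^{k-1}$$
meet every cell equally often.

To prove these rules, let $g$ indicate a cell on level $m$. Lemma 3 with $o=0$ and $g_1=g$ gives $f\in\mathcal F$ such that
$$f(y1)=g(0y)+g(1y),\qquad f(y0)=f(0y)+f(1y)-g(0y)-g(1y).\tag{8}$$
By downward induction on the level, and within a level by induction on the number of trailing zeros, $f$ vanishes above level $m+1$.

On level $m+1$, (8) now reads $f(y1)=g(0y)$ and $f(y0)=f(0y)$. Hence
$$f(v10^k)=f(0^kv1)=g(0^{k+1}v).$$
So $g\circ\rho$ agrees with $f$ on that level and is constant on its cells. This proves (E) for $\rho$. Exchanging 0 and 1 proves it for $\bar\rho$.

If $N(y)=m$, the second equation in (8) becomes $f(y0)-f(0y)=g(\rho(1y))-g(0y)$. For $N(v)=m-1$, sum this over $y=0^{k-1-j}v10^j$, $0\le j<k$, to get
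$$f(v10^k)-f(0^kv1)=\sum_{i=1}^kg(0^i10^{k-i}v)-\sum_{j=0}^{k-1}g(0^{k-j}v10^j).$$
Under the hypothesis of (M) the left side vanishes, which proves (M).

### B.3 Necessity in Theorem 1

Call a pair of distinct equivalent words *essential* unless it is one of the two pairs in (b). Note that distinct equivalent words with the same first letter always form an essential pair. Assume that an essential pair exists, which forces $w\ge3$. We prove (a).

**Step 1: there is an essential pair on level 1.** Let $m$ be the lowest level with an essential pair, and suppose $m\ge2$.

Every image under $\rho$ begins with 0. By (E) and minimality, equivalent words on level $m$ therefore have the same image under $\rho$. This means that they have the same *core*, the subword running from the first one to the last one. Take an essential pair on level $m$ and use (S) to move its common trailing zeros to the front. We obtain an essential pair
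$$0^au0^d\sim0^{a+d}u,\qquad a\ge0,\ d\ge1,\tag{9}$$
with core $u=t1$. Let $(c_1,\dots,c_{m-1})$ be the gaps of $u$, that is, the numbers of zeros between consecutive ones.

Apply (M) with $v=0^at$ and $k=d$. Every word in the second list has core $u$, so every word in the first list does too. The $i$th word in the first list has gaps $(a+d-i,c_1,\dots,c_{m-2})$. Hence all the $c_j$ equal $a+d-i$, for every $i=1,\dots,d$. We conclude that *every essential pair of the form (9) on level $m$ has $d=1$ and all gaps equal to $a$*.

Thus $u=(10^a)^{m-1}1$, and (M) says that $0u0^a\sim0^{a+1}u$. If $a=0$, then (9) is the pair $1^m0\sim01^m$, which is not essential. So $a\ge1$. Then $0u0^a\sim0^{a+1}u$ is itself an essential pair of the form (9), with $a$ in the role of $d$. Hence $a=1$, and
$$(01)^m0\sim0(01)^m.$$
Applying $\bar\rho$ gives $101(01)^{m-1}\sim110(01)^{m-1}$. Rule (S) gives $0^{2m-2}101\sim0^{2m-2}110$. Applying $\rho$ gives $0^{2m-1}10\sim0^{2m}1$. This is an essential pair on level 1, a contradiction.

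**Step 2: letters can be moved.** Put $e_j=0^{w-1-j}10^j$ and
$$I=\{k:1\le k\le w-2,\ e_k\sim e_0\}.$$
By Step 1 and (S), $I$ is nonempty. Take $k\in I$ and put $l=w-1-k\ge1$. Applying $\bar\rho$ to $e_k\sim e_0$ gives $10^l1\,0^{k-1}\sim110^l\,0^{k-1}$. By (S),
$$x10^l1\sim x110^l\qquad\text{for all }x\text{ with }|x|=k-1.\tag{10}$$
Applying $\bar\rho$ again gives $11x\,10^{l-1}\sim1x1\,10^{l-1}$. By (S),
$$y11x\sim y1x1\qquad\text{for all }x,y\text{ with }|x|=k-1,\ |y|=l.\tag{11}$$

Now take $x$ and $y$ to consist of zeros, and apply $\rho$. From (10) we get $e_l\sim e_0$, and from (11) we get $e_0\sim e_{k-1}$. So $I$ is closed under $k\mapsto w-1-k$, and under $k\mapsto k-1$ for $k\ge2$. It follows that $I=\{1,\dots,w-2\}$.

The existence of an essential pair is symmetric in 0 and 1, so Steps 1 and 2 also apply with the letters exchanged. Thus, for both letters $c$,
$$yccx\sim ycxc\qquad\text{whenever }|y|\ge1\text{ and }|x|+|y|=w-2.\tag{12}$$

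**Step 3: a normal form.** Write a window as $bv$, where $b$ is its oldest letter. By (12), the last letter of $v$ may be moved to just after any earlier occurrence of that letter in $v$. If $v$ has at least three runs, move its last run, one letter at a time, into an earlier run of the same letter. This reduces the number of runs and preserves the first letter of $v$. A word with at most two runs is determined by its length, count and first letter. Hence windows with the same count and the same first *two* letters are equivalent.

It remains to change the second letter. By symmetry take $b=0$. Only levels $1\le m\le w-2$ contain more than one such window. For $m=1$, the relation $e_0\sim e_{w-2}$ links a word starting with $00$ to one starting with $01$. For $m\ge2$, put $y=1^{m-1}0^{w-2-m}$. Then (12) gives $y110\sim y101$, and applying $\rho$ gives $00y1\sim0y10$. These words lie on level $m$ and start with $00$ and $01$.

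So $\phi(z)$ is determined by $(N(z),z_1)$. By Lemma 2 it determines $N(z)$. This is (a). ∎

### B.4 Proof of Theorem 2(ii)

If $\phi$ is one-to-one, the working MDP is the window process with its true mean rewards, so $\phi$ is $\gamma$-valid.

Conversely, suppose $\phi$ is $\gamma$-valid. As in Lemma 2, the true discounted occupation distribution of the window, divided by $p(z)$, must lie in $\mathcal F$. Take a constant policy $p'$ and put $\ell(a)=p'(a)/p(a)$. The ratio is then
$$\sum_{k=0}^wc_k\prod_{j=1}^k\ell(z_{w+1-j}),\qquad c_k=(1-\gamma)\gamma^k\ \ (k<w),\quad c_w=\gamma^w.$$
Suppose $z\sim z'$ are distinct, and their most recent disagreement is at lag $j$, with letters $a\ne a'$. Subtract the common terms and divide by the common factor. This gives $\ell(a)H=\ell(a')H'$, where $H$ is bounded uniformly in $p'$ and $H'\ge c_j>0$. Letting $p'(a)\to0$ with $p'(a')$ bounded away from zero gives a contradiction. ∎

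## Supplement C: Proof of Theorem 4

By Assumption 3(i), the working MDP for (3) does not depend on the behavior policy. It has context kernel $P$ and mean reward $r$. Its count evolves by $u_{t+1}=u_t+(A_t-B_t)/w$, where $B_t$ is a fresh Bernoulli$(u_t)$ draw. Lemma 1 gives the normal limit.

The true process under $\pi$ is a finite Markov chain in $(X_t,W_t)$. So $\eta^\pi$, from any initial condition, is the mean reward under one of its stationary distributions. Define
$$G(u)=\sum_{x,a}\nu_u(x)\pi(a\mid x,u)r(x,u,a).$$
We show that every stationary version of either process has mean reward $G(u^*)+O(1/w)$. Below, $\|\cdot\|$ is the $L_2$ norm, and all constants depend only on $(P,r,\pi)$.

**Step 1: averaging the context.** We use the Poisson-equation argument from stochastic approximation (Benveniste, Métivier and Priouret, 1990). By Assumption 3(i)–(ii), $\nu_u$ and $(I-K_u+\mathbf 1\nu_u)^{-1}$ are twice continuously differentiable in $u$.

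Let $\psi(x,u,a)$ be Lipschitz in $u$, and let $\bar\psi(u)$ be its mean under $\nu_u(x)\pi(a\mid x,u)$. The equation $(I-K_u)h=\sum_a\pi\psi-\bar\psi$ has a solution $h(x,u)$ that is Lipschitz in $u$. Since $|u_{t+1}-u_t|\le1/w$, in both processes
$$\psi(X_t,u_t,A_t)=\bar\psi(u_t)+h(X_t,u_t)-h(X_{t+1},u_{t+1})+\xi_{t+1}+O(1/w).\tag{13}$$
Here $\xi_{t+1}$ is the bounded martingale difference obtained by centering $\psi(X_t,u_t,A_t)+h(X_{t+1},u_t)$.

Take expectations in (13), first with $\psi=r$ and then with $\psi=a$. Stationarity gives $\mathbb EA_t=\mathbb Eu_t$ in both processes. Hence
$$\mathbb ER_{t+1}=\mathbb EG(u_t)+O(1/w),\qquad\mathbb E\{F(u_t)-u_t\}=O(1/w).\tag{14}$$

**Step 2: concentration.** We claim that in both processes
$$\|F(u_t)-u_t\|^2=O(1/w).\tag{15}$$

For the working process, let $\Psi'(u)=F(u)-u$. Stationarity, Taylor's theorem and (13) give
$$\begin{aligned}0=w\,\mathbb E\{\Psi(u_{t+1})-\Psi(u_t)\}&=\mathbb E[\{F(u_t)-u_t\}(A_t-u_t)]+O(1/w)\\&=\|F(u_t)-u_t\|^2+O(1/w).\end{aligned}$$

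For the true process we use a Lyapunov argument of the Lur'e–Popov type. Put $y_t=F(u_t)$ and $v_t=w^{-1}\sum_{j=1}^wy_{t-j}$. Summing (13) over a window, with $\psi=a$, gives $\|u_t-v_t\|=O(w^{-1/2})$. Let $\Phi'=F$. Since $v_{t+1}-v_t=(y_t-y_{t-w})/w$,
$$0=w\,\mathbb E\{\Phi(v_{t+1})-\Phi(v_t)\}=\mathbb E\{F(v_t)(y_t-y_{t-w})\}+O(1/w).$$
Set $\Delta=\|y_t-y_{t-w}\|$. By stationarity and the Cauchy–Schwarz inequality,
$$\tfrac12\Delta^2=\mathbb E\{y_t(y_t-y_{t-w})\}\le\|F(u_t)-F(v_t)\|\,\Delta+O(1/w).$$
So $\Delta=O(w^{-1/2})$. For $j\le w$ we have $\|v_t-v_{t-j}\|\le\Delta$. Therefore $\|u_t-u_{t-j}\|$ and $\|y_t-y_{t-j}\|$ are $O(w^{-1/2})$, uniformly in $j$. Averaging over $j$ gives $\|y_t-v_t\|=O(w^{-1/2})$, and (15) follows.

**Step 3: the bias bound.** Assumption 3(iii) and compactness give $|F(u)-u|\ge c|u-u^*|$ for some $c>0$. By (15), $\mathbb E(u_t-u^*)^2=O(1/w)$. Expanding the second relation in (14) about $u^*$ gives
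$$\{F'(u^*)-1\}\,\mathbb E(u_t-u^*)=O(1/w).$$
Expanding the first then gives $\mathbb ER_{t+1}=G(u^*)+O(1/w)$, as required.

**Exactness.** If the contexts are independent and identically distributed and $\pi$ is positive, the calculation at (6) shows that the two processes have the same stationary state-action distribution.

**Sharpness.** Let $X_t$ be a symmetric binary Markov chain, unaffected by treatment, with lag-one correlation $\theta\in(0,1)$. Let the target set $A_t=X_t$, and let $r=(u-\frac12)^2$. Computing the variance of a moving average gives
$$w\eta^\pi\to\frac{1+\theta}{4(1-\theta)}.$$
In the working process,
$$u_{t+1}-\tfrac12=(1-\tfrac1w)(u_t-\tfrac12)+\tfrac1w(X_t-\tfrac12)-\tfrac1w(B_t-u_t).$$
The variables $B_t-u_t$ are uncorrelated with one another and with all contexts. Their variance is $\mathbb Eu_t(1-u_t)\to1/4$. Summing the geometric series gives
$$w\eta^\circ\to\frac18\Big(\frac{1+\theta}{1-\theta}+1\Big)=\frac1{4(1-\theta)}.$$
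Thus $w(\eta^\pi-\eta^\circ)\to\theta/\{4(1-\theta)\}>0$. ∎

## Supplement D: Proof of Proposition 1

(i) Let $b_m$ be the Binomial$(w,p)$ probabilities, and put $\tau_m=\sum_{j>m}b_j$. The expected number of times $t\le w$ with $N_t=m$ is $\tau_m/p$. Indeed, $p$ times this number is the probability that the $(m+1)$th treatment occurs by time $w$. Nothing expires at these times. The working probability of an expiry at count $m$ is therefore
$$\beta_m=\frac mw\cdot\frac{(T-w)b_m}{(T-w)b_m+\tau_m/p}.$$
The working stationary distribution of the count satisfies
$$\frac{d^\circ(m+1)}{d^\circ(m)}=\frac{q(1-\beta_m)}{(1-q)\beta_{m+1}}.$$

Fix a small $\epsilon>0$. For $m\le(p-\epsilon)w$, Hoeffding's inequality gives $b_m\le1-\tau_m\le e^{-2\epsilon^2w}$. So $\beta_m\to0$ uniformly on this range, and the ratio exceeds 2 for $m+1\le(p-\epsilon)w$ and large $w$.

For $m\ge(p+\epsilon)w$, the binomial probabilities decrease geometrically, so $\tau_m/b_m$ is bounded. Hence $\beta_m\ge p$ for large $w$, and the ratio is at most $q(1-p)/\{(1-q)p\}<1$.

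It follows that $d^\circ$ gives vanishing mass to $\{|m/w-p|>2\epsilon\}$, and so $\eta_w\to p$. Under random expiry, $\beta_m=m/w$, and the working stationary count is Binomial$(w,q)$.

(ii) Write $Q(m,a)=c_1m+c_2a$. By (1),
$$\delta_t=N_t/w+c_1(A_t-A_{t-w})+c_2(q-A_t)-\eta.$$
As in Lemma 1, the estimator converges to the solution of $\mathbb E\{\delta_t\cdot(1,N_t,A_t)\}=0$ whenever that solution is unique. Let $p+\alpha_1(N_t-wp)+\alpha_2(A_t-p)$ be the linear projection of $A_{t-w}$ on $(1,N_t,A_t)$. If $\alpha_1\ne0$, the unique solution is
$$c_1=\frac1{w\alpha_1},\qquad c_2=c_1(1-\alpha_2),\qquad\eta_w=p+c_2(q-p).$$
In units of $p(1-p)$,
$$\operatorname{Var}N_t=w\frac{1+\theta}{1-\theta}+O(1),\qquad\operatorname{Cov}(N_t,A_{t-w})\to\frac1{1-\theta},$$
while $\operatorname{Cov}(N_t,A_t)=O(1)$ and $\operatorname{Cov}(A_t,A_{t-w})=\theta^w$. The normal equations give $w\alpha_1\to1/(1+\theta)$ and $\alpha_2\to0$, which proves the limit.

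Random expiry replaces $A_{t-w}$ by $N_t/w$ in $\delta_t$. Then $w\alpha_1=1$ and $\alpha_2=0$, so the limit is $q$. ∎
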